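# Multiple Convex Hypotheses Testing and Variable Selection: the Price of Nuisance Parameters Is log log M

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting variables means choosing among many composite hypotheses, since a support does not determine the law of the data. We compare this task with its hardest simple subproblem, in which each hypothesis is replaced by one known law. For any $M$ dominated convex sets of probability measures, we show that the sample sizes of the two problems differ by a factor $O(\log\log M)$, whereas pairwise tests give $O(\log M)$. The iterated logarithm cannot be removed. In particular, if two observations solve every simple subproblem with small error, the worst-case sample size of the composite problem is asymptotically $\log_2\log M$. We then show that one geometric quantity governs the recovery of signed supports of size at most $k$ among $p$ variables. For any known covariate law, a bounded regression function and unknown noise with bounded conditional variance, it gives the sample size up to a factor $O(\log(k\log p))$. For any fixed design with Gaussian noise of known variance, it gives the minimal signal up to a factor $O(\sqrt{\log 2k})$. The procedures are not computationally efficient.

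## 1 Introduction

A statistician who looks for the few variables that explain a response rarely knows the size of their effects or the law of the noise. Each candidate set of variables is therefore a composite hypothesis, and there are exponentially many candidates. It is natural to ask how much of the difficulty comes from these nuisance parameters.

Rohart (2011) selects variables by ordering them and then applying the multiple tests of Baraud et al. (2003). His conditions on the signal come from union bounds over subsets of variables, and he gives no matching lower bounds. Wainwright (2009) and Gao and Aragam (2025) prove lower bounds for Gaussian designs, the latter matching the upper bounds over a class of covariances. Roy et al. (2023) give design-dependent conditions for best subset selection.

The general tool for composite hypotheses is the theory of Le Cam (1986) and Birgé (1983); see also Huber and Strassen (1973). It shows that two *convex* sets of laws are, up to a constant in the sample size, no harder to separate than their hardest pair. For $M$ convex sets, one runs all the pairwise tests. Goldenshluger et al. (2015) show that this is optimal up to a factor of order $\log M$, and Juditsky and Nemirovski (2021) build on the same scheme. To our knowledge, no better factor was known for general convex hypotheses. With $k$ relevant variables among $p$, this factor is about $k\log(p/k)$. We replace it by its logarithm and prove that the new order is optimal.

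Let $\mathcal P_1,\dots,\mathcal P_M$, $M\ge2$, be nonempty convex sets of probability measures, all dominated by one $\sigma$-finite measure. We observe $\xi_1,\dots,\xi_T$, independent with a common law in one of these sets. The *error* of a possibly randomized test $\hat J$ is
$$\max_{i}\ \sup_{P\in\mathcal P_i}P^{\otimes T}(\hat J\ne i),$$
and $N(\alpha)$ is the least $T$ for which some test has error at most $\alpha$.

A *simple subproblem* is a choice of one law $P_i\in\mathcal P_i$ for each $i$. A test for it may depend on all of $P_1,\dots,P_M$. Let $N_0$ be the least number of observations with which every simple subproblem can be solved with error at most $1/4$. Clearly $N_0\le N(1/4)$. Our main result is that
$$N(\alpha)\le 192\,N_0\Big\lceil\log_2\frac{\log_2M}{\alpha}\Big\rceil ,\tag{1}$$
and that the factor $\log\log M$ is necessary for some families of hypotheses.

Several ingredients are borrowed. Following the entropy of an unknown index, and then removing the prior by a minimax theorem, is a method from sequential decision theory (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). Shrinking a problem by a constant factor with each fresh sample resembles the argument of Alweiss et al. (2021). Our Gaussian proof uses the information form of stochastic localization (El Alaoui and Montanari, 2022) and exponential weights (Leung and Barron, 2006).

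We write $H$ for entropy, $\mathcal I$ for mutual information and $h$ for the binary entropy function, all with natural logarithms. The Euclidean distance from $z$ to a set $K$ is $d(z,K)$.

Section 2 gives the procedure and the lower bound, and Section 3 treats variable selection. Appendix A contains the proofs.

## 2 Testing many convex hypotheses

### 2.1 The procedure

For $0<\kappa\le1$ and $b\ge0$, consider the following condition.

$(R_{\kappa,b})$: for every simple subproblem and every random index $J$, an observation $\xi$ with law $P_J$ given $J$ satisfies
$$\mathcal I(J;\xi)\ge\kappa\,\big(H(J)-b\big).$$

**Lemma 2.1.** *Suppose that every simple subproblem can be solved with $n$ observations and error at most $\delta\in(0,1/2]$. Then $(R_{\kappa,b})$ holds with $\kappa=(1-\delta)/n$ and $b=h(\delta)/(1-\delta)$.*

Convexity turns this condition on averages into a guarantee for each law separately. Let $\mathcal W$ be the countable set of vectors in $\mathbb R^M$ with positive rational entries whose sum is at most $1$.

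**Lemma 2.2.** *Assume $(R_{\kappa,b})$ and let $b'>b$. For every $w\in\mathcal W$ there is a measurable map $q_w$ from the sample space to $\mathcal W$ such that, for all $i$ and all $P\in\mathcal P_i$,*
$$\mathbb E_P\log\frac1{q_{w,i}(\xi)}\le(1-\kappa)\log\frac1{w_i}+\kappa b'.\tag{2}$$

The procedure starts from $w^0=(1/M,\dots,1/M)$ and sets $w^t=q_{w^{t-1}}(\xi_t)$. After $T$ observations it selects an index of largest weight.

**Theorem 2.3.** *Let $\mathcal P_1,\dots,\mathcal P_M$ be dominated and convex.*

*(a) Under $(R_{\kappa,b})$, and for any $b'>b$, the error of the procedure is at most*
$$\frac{(1-\kappa)^T\log M+b'}{\log2}.\tag{3}$$

*(b) Inequality (1) holds for every $\alpha\in(0,1)$.*

**Comments**

1. The proof uses only that the conditional law of each $\xi_t$ given the past lies in the true set $\mathcal P_i$. The nuisance parameter may thus change adversarially between observations, as in the two-hypothesis model of Brandão et al. (2020).

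2. Condition $(R_{\kappa,b})$ is what Fano's method examines. Let $\kappa^*$ be the largest $\kappa$ for which it holds with $b=0.02$. Part (a) and the first step of the proof of (b) give
$$\frac1{49\kappa^*}\le N(1/4)\le\Big\lceil\frac{\log(7\log M)}{\kappa^*}\Big\rceil .$$
For convex hypotheses, Fano's method is therefore always accurate up to a factor $O(\log\log M)$.

### 2.2 The iterated logarithm is necessary

If one observation solves every simple subproblem, then one observation solves the composite problem, by the minimax theorem. This fails as soon as two are needed.

**Theorem 2.4.** *Fix an even integer $n\ge2$ and $\delta,\varepsilon\in(0,1)$. For all sufficiently large $M$ there are $M$ convex sets of laws on a finite space with the following properties.*

*(a) Every simple subproblem can be solved with $n$ observations and error at most $\delta$.*

*(b) Every test for the composite problem that uses at most $(1-\varepsilon)\frac n2\log_2\log M$ observations has error at least $1-\varepsilon$.*

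The example has $M$ binary variables. The relevant one always equals $1$, and the others equal $1$ at unknown rates. A further part of each observation is very weakly correlated with those rates. In a simple subproblem, this part identifies the relevant variable whenever the binary variables fail to do so. In the composite problem it is indistinguishable from noise.

As $\delta\to0$, the leading constants in Theorems 2.3(a) and 2.4 differ by a factor at most $2\log2$. For $n=2$ they agree.

**Corollary 2.5.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $M_0$ such that the following holds for $M\ge M_0$. Consider the families of $M$ dominated convex hypotheses whose simple subproblems can all be solved with two observations and error at most $\delta$. Each such family satisfies*
$$N(\varepsilon)\le\lceil(1+\varepsilon)\log_2\log M\rceil .$$
*For one of them, every test with at most $(1-\varepsilon)\log_2\log M$ observations has error at least $1-\varepsilon$.*

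## 3 Variable selection

Let $\mathcal S\subset\{-1,0,1\}^p$ be any collection of $M\ge2$ signed supports, each with at most $k$ nonzero entries. It may describe ordered, grouped or unrestricted selection, and $M\le(2p+1)^k$. For a known $a>0$ and $s\in\mathcal S$, define the convex set
$$B_s(a)=\{\beta\in\mathbb R^p:\ \beta_j=0\text{ if }s_j=0,\quad s_j\beta_j\ge a\text{ if }s_j\ne0\}.$$
The aim is to recover $s$.

Given nonempty convex subsets $K_1,\dots,K_M$ of a Euclidean space, let $d_{(m)}(z)$ be the $m$-th smallest of the distances $d(z,K_i)$. Define their *separation* as
$$\rho=\inf_z\ \min_{2\le m\le M}\frac{d_{(m)}(z)}{\sqrt{\log m}}.\tag{4}$$
Only sets that pass near a common point are counted together. Sets that approach one another in pairs, at different places, are not.

### 3.1 Random design with unknown noise

We observe independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. The law $Q$ of $x$ is known and has a finite second moment matrix $\Sigma$. Let $C_s$ be the set of $\beta\in B_s(a)$ such that $|\langle x,\beta\rangle|\le1/2$ almost surely, and assume that no $C_s$ is empty.

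The hypothesis $\mathcal P_s$ consists of the laws under which $x\sim Q$, $y$ has a conditional Lebesgue density, and
$$\mathbb E[y\mid x]=\langle x,\beta\rangle\ \text{ for some }\beta\in C_s,\qquad \mathbb E[y^2\mid x]\le1.$$
The noise may be heteroscedastic, asymmetric and heavy-tailed.

**Theorem 3.1.** *Let $\rho$ be the separation of the sets $\Sigma^{1/2}C_s$, $s\in\mathcal S$. Then*
$$\frac1{4\rho^2}\le N(1/4)\le\Big\lceil\frac{16}{\rho^2}\log(12\log M)\Big\rceil .$$
*The lower bound already holds for Gaussian noise of known variance $3/4$.*

### 3.2 Fixed design with known variance

We now consider the setting of Rohart's procedure 'A':
$$Y=X\beta+\epsilon,\qquad\epsilon\sim\mathcal N(0,\sigma^2I),$$
where $\sigma$ is known. The matrix $X$ is arbitrary and may have more columns than rows. The error of a procedure is the supremum of $\mathbb P_\beta(\hat s\ne s)$ over $s\in\mathcal S$ and $\beta\in B_s(a)$.

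**Theorem 3.2.** *Let $\rho_X$ be the separation of the sets $XB_s(1)$, $s\in\mathcal S$.*

*(a) If some procedure has error at most $1/4$, then $a\rho_X\ge0.6\,\sigma$.*

*(b) If $a\rho_X\ge4\sigma\sqrt{8+\log k}$, then some procedure has error at most $1/10$.*

**Comments**

1. The gap between (a) and (b) depends neither on the design nor on its dimensions. The general guarantee for pairwise tests leaves a gap of order $\sqrt{\log M}$.

2. The proof applies to any $M$ convex sets of Gaussian means, with $k$ replaced by $\log_2M$.

3. Suppose that all supports have the same size and positive signs. A correct ordering of the variables then identifies the support. Hence, if $a\rho_X<0.6\,\sigma$, every choice of Rohart's ordering step fails with probability above $1/4$ for some $\beta$.

## 4 Conclusion

For $M$ dominated convex hypotheses, nuisance parameters multiply the sample size by at most a constant times $\log\log M$, and this order is attained. In variable selection, the same argument reduces the limits of recovery for a given design to the separation (4), up to the factors in Theorems 3.1 and 3.2.

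The procedures handle all $M$ hypotheses and require the sets themselves, including $a$, to be known. The example of Theorem 2.4 is discrete. We do not know whether the factor $\sqrt{\log k}$ in Theorem 3.2 is necessary for any design.

## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.*, 194:795–815.

Baraud, Y., Huet, S., and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.*, 31:225–251.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237.

Brandão, F., Harrow, A., Lee, J., and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inform. Theory*, 66:5037–5054.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68.

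Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39:42–47.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.*, 9:1645–1712.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282.

Huber, P. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1:251–263.

Juditsky, A. and Nemirovski, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *Conference on Learning Theory*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

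Leung, G. and Barron, A. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52:3396–3410.

Rohart, F. (2011). Multiple hypotheses testing for variable selection. arXiv preprint.

Roy, S., Tewari, A., and Zhu, Z. (2023). Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, 55:5728–5741.

## A Proofs

We use two published results.

*Minimax theorem* (Fan, 1953). Let $F$ be a real function on the product of a compact convex set and a convex set. Suppose that it is convex and lower semicontinuous in the first variable and concave in the second. Then $\min\sup F=\sup\min F$.

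*I-MMSE formula* (Guo et al., 2005). Let $\theta$ be a square-integrable random vector and let $Y_t=\sqrt t\,\theta+g$, with $g$ standard Gaussian and independent of $\theta$. Then
$$\frac{d}{dt}\mathcal I(\theta;Y_t)=\frac12\,\mathbb E\|\theta-\mathbb E[\theta\mid Y_t]\|^2 .$$

### Proof of Lemma 2.1

Let $J$ have law $\pi$, and let $\hat J$ be the test with $n$ observations. Put $\delta_i=\mathbb P(\hat J\ne i\mid J=i)\le\delta$. We bound $H(J\mid\hat J)$ by the logarithmic loss of the kernel $r(i\mid j)=(1-\delta)\mathbf 1_{i=j}+\delta\pi_i$:
$$H(J\mid\hat J)\le\sum_i\pi_i\Big[(1-\delta_i)\log\frac1{1-\delta}+\delta_i\log\frac1{\delta\pi_i}\Big]\le h(\delta)+\delta H(J).$$
The second inequality holds because each bracket is nondecreasing in $\delta_i$ when $\delta\le1/2$.

The observations are independent and identically distributed given $J$. Therefore
$$n\,\mathcal I(J;\xi_1)\ge\mathcal I(J;\xi_1,\dots,\xi_n)\ge\mathcal I(J;\hat J)\ge(1-\delta)H(J)-h(\delta).\qquad\square$$

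### Proof of Lemma 2.2

Let $\mu$ be a dominating probability measure and let $\tau\in(0,1)$. The set
$$\mathcal Q=\Big\{q\in L^2(\mu;\mathbb R^M):\ q_i\ge\tau/M,\ \ \sum_iq_i=1\ \ \mu\text{-a.e.}\Big\}$$
is convex and weakly compact. Let $\mathcal L$ be the set of joint laws $(\pi_iP_i)_{i\le M}$ of $(J,\xi)$, where $\pi$ is a probability vector and $P_i\in\mathcal P_i$. This set is convex because each $\mathcal P_i$ is. On $\mathcal Q\times\mathcal L$ define
$$F=\sum_i\pi_i\Big[\mathbb E_{P_i}\log\frac1{q_i(\xi)}-(1-\kappa)\log\frac1{w_i}\Big].$$
The function $F$ is affine in the joint law. In $q$ it is convex and, by bounded convergence, norm continuous. It is therefore weakly lower semicontinuous in $q$.

For a given joint law, take $q_i=(1-\tau)\mathbb P(J=i\mid\xi)+\tau/M$. Gibbs' inequality gives $H(J)\le\sum_i\pi_i\log(1/w_i)$. Together with $(R_{\kappa,b})$, this yields
$$F\le H(J\mid\xi)-\log(1-\tau)-(1-\kappa)H(J)\le\kappa b-\log(1-\tau).$$
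By the minimax theorem, a single $q\in\mathcal Q$ satisfies this last bound for all joint laws, including those where $\pi$ is a point mass.

Take a version of $q$ that satisfies the constraints everywhere. Round its entries down to a rational grid so fine that each keeps at least a fraction $1-\tau$ of its value. The resulting map has values in $\mathcal W$. It satisfies (2) once $\tau$ is small enough that $-2\log(1-\tau)\le\kappa(b'-b)$. $\square$

### Proof of Theorem 2.3

Let $i$ be the true index and put $L_t=\log(1/w_i^t)$. The procedure is measurable because $\mathcal W$ is countable. Iterating (2) gives, for all $t$ and $u$,
$$\mathbb E[L_{t+u}\mid\xi_1,\dots,\xi_t]\le(1-\kappa)^uL_t+b'.\tag{5}$$
If $L_T<\log2$, then $i$ is the unique index of largest weight. Since $L_0=\log M$, Markov's inequality proves (a).

For (b), assume that $N_0$ is finite. A majority vote among 48 independent tests solves each simple subproblem with $n=48N_0$ observations. By Hoeffding's inequality its error is at most $e^{-6}<1/400$. Lemma 2.1 with $\delta=1/400$ gives $(R_{\kappa,b})$ with $\kappa=0.9975/n$ and $b<0.018$.

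Take $b'=(\log2)/32>b$, and note that $(1-\kappa)^{4n}\le1/32$. Put $V_l=L_{4nl}/\log2$. By (5),
$$\mathbb E[V_{l+1}\mid\text{past}]\le\frac{V_l+1}{32}\le\frac{\max(V_l,1)}{16}.$$
Let $C_m$ be the number of $l\in\{1,\dots,m\}$ with $V_l\ge1$. For $v\ge0$ we have $\max(v,1)\,16^{\mathbf 1_{v\ge1}}\le1+16v$. Induction therefore gives
$$\mathbb E\big[\max(V_m,1)\,16^{C_m}\big]\le2^m\log_2M .$$
Hence $\mathbb P(C_m\ge m/2)\le2^{-m}\log_2M$.

Outside this event, a majority vote among the indices selected at times $4n,8n,\dots,4nm$ returns $i$. The vote uses $192N_0m$ observations. Taking $m=\lceil\log_2(\alpha^{-1}\log_2M)\rceil$ proves (1). $\square$

### Proof of Theorem 2.4

**The hypotheses.** Put
$$\gamma=n/2,\qquad D=\frac{\delta}{2e},\qquad R=\Big\lceil\frac8D\log\frac{2nM}{\delta}\Big\rceil .$$
An observation is a pair $(U,Z)$ with $U\in\{0,1\}^M$ and $Z\in\{-1,1\}^{M\times M\times R}$. For $i\le M$ and $\theta\in[0,1]^M$, let $P_{i,\theta}$ be the law under which all entries are independent and:

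- $U_i=1$, and $U_j$ is Bernoulli with mean $\theta_j$ for $j\ne i$;
- $Z_{ijr}$ has mean $\theta_j^\gamma$ for $j\ne i$ and $r\le R$;
- every other entry of $Z$ is a uniform sign.

Let $\mathcal P_i$ be the convex set of all mixtures $\int P_{i,\theta}\,d\nu(\theta)$.

**Part (a).** Fix a simple subproblem, with mixing laws $\nu_1,\dots,\nu_M$. For each $i$, write $A_i(\theta)=(\theta_j^\gamma)_{j\ne i}$. Let $u_i$ minimize the smooth coercive function
$$u\mapsto\tfrac12\|u\|^2+D\int e^{-\langle A_i,u\rangle/D}\,d\nu_i .$$
Its gradient vanishes at $u_i$, so $u_i=\int A_i\,e^{-\langle A_i,u_i\rangle/D}d\nu_i$. Taking the inner product with $u_i$ and using $ve^{-v/D}\le D/e$, we get $\|u_i\|^2\le D/e$.

Let $G_i=\{\theta:\langle A_i(\theta),u_i\rangle\le D\}$. Coordinatewise, $0\le\int_{G_i}A_i\,d\nu_i\le e\,u_i$. Thus
$$\Big\|\int_{G_i}A_i\,d\nu_i\Big\|^2\le eD.\tag{6}$$

Say that $i$ is *flagged* if at least one of the $n$ observations satisfies
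$$\sum_{r\le R}\sum_{j\ne i}u_{ij}Z_{ijr}\ge RD/2 .$$
The test returns a flagged index if there is one. Otherwise it returns an index $j$ with $U_j=1$ in all $n$ observations.

Let $i$ be the true index. The observations can be generated from independent parameters $\theta^1,\dots,\theta^n$ of law $\nu_i$. An error requires one of three events.

First, an index $l\ne i$ may be flagged. Its sum involves only uniform signs, and $\|u_l\|^2\le D$. By Hoeffding's inequality and a union bound, this event has probability at most $n(M-1)e^{-RD/8}$.

Second, some $\theta^t$ may lie outside $G_i$ while $i$ is not flagged. Given the parameters, the sum for that observation has mean above $RD$. By Hoeffding's inequality, this event has probability at most $e^{-RD/8}$.

Third, all the $\theta^t$ may lie in $G_i$ while some $j\ne i$ has $U_j=1$ in every observation. By the inequality of arithmetic and geometric means, the conditional probability that such a $j$ exists is at most
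$$\sum_{j\ne i}\prod_{t=1}^{2\gamma}\theta_j^t\le\frac1\gamma\sum_{l=1}^{\gamma}\big\langle A_i(\theta^{2l-1}),A_i(\theta^{2l})\big\rangle ,$$
where $\theta^t_j$ is the $j$-th coordinate of $\theta^t$. By (6), the third event has probability at most $eD$.

The total is at most $nMe^{-RD/8}+eD\le\delta$.

**Part (b): the prior.** Put
$$L=\log M,\qquad c=\frac{(1+\varepsilon)\log2}{\gamma},\qquad\varphi(s)=Le^{-cs},\qquad T=\lfloor(1-\varepsilon)\gamma\log_2L\rfloor .$$
It suffices to consider tests with exactly $T$ observations. We have
$$\varphi(T)\ge L^{\varepsilon^2},\qquad2\varphi(s+\gamma)=2^{-\varepsilon}\varphi(s).\tag{7}$$

For $l=0,\dots,T$, let $v_l=e^{-c\varphi(l)}$ and $\omega_l=e^{(1+cl)\varphi(l)}$. Let $\vartheta$ take the value $v_l$ with probability proportional to $\omega_l$, and write $\mu_s=\mathbb E\vartheta^s$. Since $1-x\le e^{-x}$,
$$\omega_lv_l^s=e^{\varphi(l)(1-c(s-l))}\le e^{\varphi(s)},$$
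with equality when $l=s$. In particular $M\le\sum_l\omega_l\le(T+1)M$. It follows that
$$M\mu_s\le(T+1)e^{\varphi(s)}\quad(s\ge0),\qquad M\mu_s\ge\frac{e^{\varphi(s)}}{T+1}\quad(s=0,\dots,T).\tag{8}$$
Moreover $\vartheta\le\exp(-cL^{\varepsilon^2})$ and $R=O(L)$. For large $M$ we therefore have $\vartheta\le1/2$ and $TR\,\vartheta^{2\gamma}\le1$.

Draw $J$ uniformly, and independently draw $\theta_1,\dots,\theta_M$ as independent copies of $\vartheta$. Then draw $T$ independent observations from the single law $P_{J,\theta}$. Let $\mathbf P$ be the joint law of $J$ and the data $(\mathbf U,\mathbf Z)$. Let $\mathbf Q$ be obtained from $\mathbf P$ by replacing $\mathbf Z$ with independent uniform signs.

**Part (b): the signs carry no usable information.** Let $s_j$ be the number of observations with $U_j=1$. Given $J=i$ and $\mathbf U$, the parameters $\theta_j$, $j\ne i$, are independent, and the law of $\theta_j$ depends only on $s_j$. The blocks of $TR$ signs indexed by $(i,j)$ are then independent as well, and all other signs are uniform.

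Let $\vartheta_1,\vartheta_2$ be independent draws from the conditional law of $\theta_j$. The $\chi^2$ divergence of block $(i,j)$ from the uniform law is
$$\mathbb E(1+\vartheta_1^\gamma\vartheta_2^\gamma)^{TR}-1\le2TR\,\big(\mathbb E[\theta_j^\gamma\mid s_j]\big)^2,$$
because $e^x\le1+2x$ on $[0,1]$. The Kullback–Leibler divergence adds over independent blocks and is at most the $\chi^2$ divergence. Hence
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le2TRM\sum_{s=0}^T\binom Ts\frac{\big(\mathbb E\,\vartheta^{s+\gamma}(1-\vartheta)^{T-s}\big)^2}{\mathbb E\,\vartheta^s(1-\vartheta)^{T-s}}\le2TR\,4^T\max_{0\le s\le T}\frac{(M\mu_{s+\gamma})^2}{M\mu_s}.$$
By (7) and (8), the right side is at most
$$2TR\,4^T(T+1)^3\exp\big(-(1-2^{-\varepsilon})L^{\varepsilon^2}\big).$$
The prefactor is polynomial in $L$, so this tends to zero. By Pinsker's inequality, so does the total variation distance between $\mathbf P$ and $\mathbf Q$.

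**Part (b): the binary variables do not suffice.** For a sequence $y\in\{0,1\}^T$ with $s$ ones, let $f(y)=\mathbb E\,\vartheta^s(1-\vartheta)^{T-s}$. Then $f$ is a probability mass function and $f(1,\dots,1)=\mu_T$. Therefore
$$\mathbf Q\big(J=i,\ \mathbf U=(y_1,\dots,y_M)\big)=\frac{\mathbf 1_{y_i=(1,\dots,1)}}{M}\prod_{j\ne i}f(y_j)\le\frac1{M\mu_T}\prod_{j=1}^Mf(y_j).$$
Under $\mathbf Q$, any test thus succeeds with probability at most $1/(M\mu_T)$. This tends to zero by (7) and (8).

The success probability under $\mathbf P$ then also tends to zero, uniformly over tests. The error of a test is at least its average error under the prior, which proves (b). $\square$

### Proof of Corollary 2.5

Choose $\delta\le1/2$ so small that
$$\frac{h(\delta)}{1-\delta}<\frac{\varepsilon\log2}{2}\qquad\text{and}\qquad(1+\varepsilon)\log_2\frac2{1+\delta}>1 .$$
Apply Lemma 2.1 with $n=2$, so that $1-\kappa=(1+\delta)/2$, and take $b'=\varepsilon(\log2)/2$. For $T\ge(1+\varepsilon)\log_2\log M$, the term $(1-\kappa)^T\log M$ in (3) tends to zero. This proves the first claim. The second is Theorem 2.4 with $n=2$. $\square$

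### Two inequalities used in Section 3

Suppose that $K_1,\dots,K_M$ have separation $\rho>0$. By (4), for every $z$,
$$\sum_ie^{-4d(z,K_i)^2/\rho^2}\le\sum_{m\ge1}m^{-4}<e^{0.08}.\tag{9}$$
Gibbs' inequality then gives, for every probability vector $\pi$,
$$\sum_i\pi_i\,d(z,K_i)^2\ge\frac{\rho^2}4\big(H(\pi)-0.08\big).\tag{10}$$

The second inequality is a form of Fano's. Suppose that a test identifies each of the laws $Q_1,\dots,Q_m$, $m\ge2$, with probability at least $3/4$. Then, for every law $Q_0$,
$$\max_i\mathrm{KL}(Q_i\|Q_0)\ge0.18\log m.\tag{11}$$
Indeed, some $i$ is selected with probability at most $1/m$ under $Q_0$. By data processing, $\mathrm{KL}(Q_i\|Q_0)$ is at least the divergence between Bernoulli laws with means $3/4$ and $1/m$. This exceeds $0.13$ for $m=2$, and it exceeds $0.75\log m-0.57$ for $m\ge3$. Both bounds imply (11).

### Proof of Theorem 3.1

Put $K_s=\Sigma^{1/2}C_s$.

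For the lower bound, suppose that $T$ observations give error at most $1/4$. Fix $z$, $m\ge2$ and $r>d_{(m)}(z)$. Projecting $z$ onto the range of $\Sigma^{1/2}$ does not increase its distances to the $K_s$, so we may assume that $z=\Sigma^{1/2}\beta_0$.

Choose $\beta_1,\dots,\beta_m$ in distinct sets $C_s$, with $\|\Sigma^{1/2}(\beta_i-\beta_0)\|\le r$. With noise $\mathcal N(0,3/4)$, their laws belong to the corresponding hypotheses. For $T$ observations, each has divergence at most $2Tr^2/3$ from the law with coefficient $\beta_0$. By (11), $Tr^2\ge0.27\log m$. Taking infima gives $T\rho^2\ge1/4$.

For the upper bound, assume that $\rho>0$. The sets $\mathcal P_s$ are dominated, and they are convex because the law of $x$ is fixed. Take a simple subproblem with coefficients $\beta_s$, and a prior $\pi$. Put $\bar P=\sum\pi_sP_s$ and $\bar\beta=\sum\pi_s\beta_s$.

Fix $s$, and let $u=\beta_s-\bar\beta$ and $f(x,y)=y\langle x,u\rangle$. Then $\int f\,d(P_s-\bar P)=u^\top\Sigma u$, and $f$ has second moment at most $u^\top\Sigma u$ under both laws. By the Cauchy–Schwarz inequality,
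$$(u^\top\Sigma u)^2\le\int\big(\sqrt{dP_s}-\sqrt{d\bar P}\big)^2\int f^2\big(\sqrt{dP_s}+\sqrt{d\bar P}\big)^2\le4\,\mathrm{KL}(P_s\|\bar P)\;u^\top\Sigma u .$$
Averaging over $s$ and applying (10), we obtain
$$\mathcal I(J;\xi)=\sum_s\pi_s\mathrm{KL}(P_s\|\bar P)\ge\frac14\sum_s\pi_s\,d(\Sigma^{1/2}\bar\beta,K_s)^2\ge\frac{\rho^2}{16}\big(H(J)-0.08\big).$$
All the $K_s$ lie in the ball of radius $1/2$ about the origin, so $\rho^2/16\le1$. Apply (3) with $\kappa=\rho^2/16$ and $b'=0.085$. For the stated number of observations, the error is at most $(1/12+0.085)/\log2<1/4$. $\square$

### Proof of Theorem 3.2

Divide $Y$ by $\sigma$. Its mean then lies in one of the convex sets $K_s=(a/\sigma)XB_s(1)$. These have separation $\rho=a\rho_X/\sigma$, and each spans a space of dimension at most $k$.

For (a), fix $z$, $m\ge2$ and $r>d_{(m)}(z)$. Choose $m$ means in distinct sets $K_s$ within distance $r$ of $z$. Inequality (11) with $Q_0=\mathcal N(z,I)$ gives $r^2/2\ge0.18\log m$. Hence $\rho\ge0.6$.

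For (b), we have $\rho^2\ge128+16\log k$. Let $(J,\theta)$ have any finitely supported law with $\theta\in K_J$. Put $Y_t=\sqrt t\,\theta+g$ and $H_t=H(J\mid Y_t)$.

*Decay of the entropy.* We have $\mathcal I(J;Y_t)=\mathcal I(\theta;Y_t)-\mathcal I(\theta;Y_t\mid J)$. Applying the I-MMSE formula to both terms gives
$$-\frac{dH_t}{dt}=\frac12\,\mathbb E\big\|\mathbb E[\theta\mid Y_t,J]-\mathbb E[\theta\mid Y_t]\big\|^2 .$$
By convexity, $\mathbb E[\theta\mid Y_t,J=s]\in K_s$. Apply (10) to the posterior law of $J$, with $z=\mathbb E[\theta\mid Y_t]$. This yields $-dH_t/dt\ge(\rho^2/8)(H_t-0.08)$, and therefore
$$H_1\le0.08+e^{-\rho^2/16}\,(H_{1/2}-0.08).\tag{12}$$

*The entropy at time $1/2$.* Write $\theta'=\theta/\sqrt2$, $K_s'=K_s/\sqrt2$ and $Y'=\theta'+g$. Let $q_s$ be probability weights proportional to $\exp(-d(Y',K_s')^2/8)$.

Condition on $(J,\theta)$. Let $\Pi_s$ be the orthogonal projector onto the span of $K_s$ and $\theta$, which has dimension at most $k+1$. For $v\in K_s'$,
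$$\|Y'-v\|^2-\|g\|^2=\|v-\theta'\|^2-2\langle g,v-\theta'\rangle\ge\tfrac14d(\theta,K_s)^2-2\|\Pi_sg\|^2 .$$
Since $d(Y',K_J')\le\|g\|$, it follows that
$$\mathbb E\Big[\frac1{q_J}\ \Big|\ J,\theta\Big]\le\sum_se^{-d(\theta,K_s)^2/32}\;\mathbb E\,e^{\|\Pi_sg\|^2/4}\le e^{0.08}\,2^{(k+1)/2}.$$
The last step uses (9) and $\rho^2\ge128$. By Jensen's inequality,
$$H_{1/2}\le\mathbb E\log(1/q_J)\le0.08+k .$$

*Conclusion.* Inequality (12) now gives $H_1\le0.08+e^{-8}<1/10$. Every probability vector satisfies $1-\max_s\pi_s\le H(\pi)$. The Bayes error is therefore below $1/10$ for every finitely supported prior.

Randomized tests form a weakly compact convex subset of $L^2(\mathcal N(0,I);\mathbb R^M)$. The average error is affine and continuous in the test, and affine in the prior. By the minimax theorem, a single test has error at most $1/10$ for all $s$ and all $\theta\in K_s$. $\square$
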